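# When the Approximately Optimal Factorization for Private Training Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms for differentially private training let each data item contribute up to $k$ times, at least $b$ steps apart. The best factorization under this rule is regarded as intractable. Its usual substitutes, the approximately optimal factorization (AOF) and the banded square root (BSR), do not depend on $k$. We ask whether they should. For SGD with weight decay and sufficiently large $b$, we prove that AOF is the exact and essentially unique optimum, simultaneously for all $k$ from $2$ to nearly the largest feasible value. For long training runs with weight decay parameter $\alpha$, the explicit condition $b(1-\alpha)\ge2$ gives asymptotic optimality with constant one, up to half the largest $k$. In that range, BSR is within a factor $1+O(\alpha^{4b})$ of every factorization, because its truncation residual defines a renewal process of nearly worst-case participations.

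## 1 Introduction

This paper concerns the *matrix factorization mechanism* [Li et al., 2015] for differentially private stochastic gradient descent (SGD). The mechanism correlates Gaussian noise across $n$ training steps according to a factorization of the optimizer's *workload matrix*. Which factorization is best depends on how data items may participate.

The optimum has been characterized for single participation [Li et al., 2015; Denisov et al., 2022], for a fixed epoch order [Choquette-Choo et al., 2023b], and for full-batch prefix sums [Kalinin et al., 2026]. The more flexible model of *$b$-min-separated participation* allows exponentially many participation patterns. Choquette-Choo et al. [2023a] therefore restricted the search to $b$-banded matrices with equal column norms. Kalinin and Lampert [2024] call the result the *approximately optimal factorization* (AOF). They introduced the closed-form *banded square root* (BSR), found it numerically close to AOF, and left a proof of this observation open.

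Later work made banded factorizations scalable [McKenna, 2025] and determined the order of the optimal error for $k=\lceil n/b\rceil$ participations [Kalinin et al., 2025]. The latter paper also conjectures that the optimum is $b$-banded. With weight decay, its bounds and those of Kalinin and Lampert give the order $\sqrt k$, with constants that depend on the optimizer. At that resolution even independent noise is optimal.

We start from a feature that AOF and BSR share: the participation cap $k$ enters neither definition. *Should the factorization depend on $k$?* Our contributions are:

1. We prove that **AOF is exactly optimal among all factorizations** at finite $n$, for a whole range of caps $k\ge2$, once $b$ exceeds a threshold independent of $n$. The result covers **momentum and varying learning rates**.
2. For long training runs, we obtain optimality under the **explicit condition $b(1-\alpha)\ge2$**.
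3. We give a **closed-form bound on the ratio between BSR and the unrestricted optimum**, and we determine when the limiting ratio is exactly one.

Altogether, **the restrictions introduced to make the problem tractable cost nothing** in these regimes. To our knowledge, the exact optimum was not previously known for any such family with $k,b\ge2$.

## 2 Background

We use the setting of Kalinin and Lampert [2024]. The iterates of the optimizer are the rows of $AX$, where $X\in\mathbb R^{n\times d}$ contains the clipped gradients and $A$ is lower triangular and invertible. A factorization $A=BC$ releases $B(CX+Z)$ with Gaussian noise $Z$.

A set of steps is *$b$-separated* if its elements are at distance at least $b$ from each other. Call $u\in\mathbb R^{n\times d}$ *admissible* if its rows have norm at most $1$ and vanish outside a $b$-separated set of size at most $k$. Throughout, $k\le n/b$. The *sensitivity* is $\operatorname{sens}_{k,b}(C)=\max_u\|Cu\|_F$, over admissible $u$.

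**Definition 1.** The *expected approximation error* and its optimal value are
$$\mathcal E(B,C)=\frac{1}{\sqrt n}\operatorname{sens}_{k,b}(C)\,\|B\|_F,\qquad \mathcal E^*=\inf_{BC=A}\mathcal E(B,C).$$

The factors may be rectangular and have entries of any sign. We call a matrix *$b$-banded* if its entries vanish for $|i-j|\ge b$.

**Definition 2.** Let $S$ minimize $\operatorname{tr}(A^\top A\,S^{-1})$ over positive definite $b$-banded matrices with unit diagonal. *AOF* is the factorization with lower triangular $C$ and $C^\top C=S$. Its sensitivity is $\sqrt k$, and we denote its error by $\mathcal E_{\rm AOF}$.

For SGD with weight decay $0<\alpha<1$ and momentum $0\le\beta\le\alpha$, the workload $A_{\alpha,\beta}$ is the lower triangular Toeplitz matrix generated by $1/D(z)$. Here
$$D(z)=(1-\alpha z)(1-\beta z),\qquad c(z)=D(z)^{-1/2}=\sum_{j\ge0}c_jz^j,\qquad s_m(z)=\sum_{0\le j<m}c_jz^j .$$
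*BSR* takes the matrix generated by $s_b$ as its factor $C$. We denote its error by $\mathcal E_{\rm BSR}$. For a power series, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

## 3 Optimality of Banded Factorizations

### 3.1 Approximation Quality of AOF – Finite Training Runs

Our main result needs only two properties of the workload.

**Definition 3.** A workload has *order* $q\ge1$ and *condition* $\kappa\ge2$ if $(A^{-1})_{ij}=0$ for $i-j>q$ and $\|A\|\,\|A^{-1}\|\le\kappa$. We write $L=q\kappa$.

**Theorem 1 (Exact optimality of AOF).** *There is an absolute constant $K$ with the following property. Let $b\ge KL\log L$ and $k\ge2$, and assume that*

*(i) $n\ge2\kappa^2kb$, or*

*(ii) $A$ is Toeplitz and $n\ge(k+2)(b+L^K)$.*

*Then $\mathcal E_{\rm AOF}=\mathcal E^*$ in every dimension $d\ge1$. In every optimal factorization, $C^\top C$ is a multiple of the matrix $S$ from Definition 2.*

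*Proof sketch.* The Lagrange multipliers of AOF form a matrix $W$ that vanishes for $0<|i-j|<b$. The second-moment matrix of a random admissible vector has the same zeros. We show that a multiple of $W$ actually is such a second-moment matrix, for a vector with exactly $k$ participations. It then bounds the error of every factorization from below. See Appendix A.2. ∎

**Corollary 1.** *Theorem 1 applies to $A_{\alpha,\beta}$ with $q=2$ and $\kappa=\frac{4}{(1-\alpha)(1-\beta)}$. For learning rates $\eta_i>0$ that vary over time, case (i) applies with $\kappa$ multiplied by $\max_i\eta_i/\min_i\eta_i$.*

*Proof.* With the lower shift matrix $J$, the inverse workload is $(I-\beta J)\operatorname{diag}(\eta)^{-1}(I-\alpha J)$. ∎

### 3.2 Approximation Quality of AOF – Long Training Runs

From now on $A=A_{\alpha,\beta}$. The *long-run limit* means that $\alpha,\beta,b$ are fixed and $n,k\to\infty$. Our bounds are expressed through the residual left by truncating the square root.

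**Lemma 1 (Residual of BSR).** *The polynomial $F=1-Ds_b^2=\sum_jF_jz^j$ is supported on $b\le j\le2b$, and $F_j\ge0$ for $j<2b$. Moreover,*
$$\phi:=\|F\|_1=1-(1-\alpha)(1-\beta)\Big(\sum_{j<b}c_j\Big)^2+2\alpha\beta c_{b-1}^2\ \le\ 2\alpha^b+\alpha^{2b}.\tag{1}$$

*Proof sketch.* The series $c$ solves a first-order differential equation, which its truncation violates in at most two coefficients. See Appendix A.3. ∎

**Theorem 2 (Explicit threshold).** *Assume $\phi+\frac25\beta c_{b-1}\le0.35$, which holds whenever $b(1-\alpha)\ge2$. In the long-run limit with $k\le n/(2b)$,*
$$\mathcal E_{\rm AOF}/\mathcal E^*\to1 .$$
*The same holds for one $b$-banded Toeplitz factorization whose coefficients depend on neither $n$ nor $k$.*

*Proof sketch.* We truncate the square root of a slightly modified workload. A fixed-point argument chooses the modification so that the residual defines a renewal process whose lower bound is tight. See Appendix A.5. ∎

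The next result shows that restrictions on $k$ and $b$ are needed.

**Theorem 3.** *AOF is not optimal in any of the following cases.*

*(a) $\beta=0$, $k=1$ and $b<n$.*

*(b) $\beta=0$, $\;2kb(1-\alpha^2)\big(1+\frac1\pi\log\frac1{1-\alpha^2}\big)^2<1$, and $n$ is sufficiently large.*

*(c) $\beta<\alpha$, $\;b(1-\alpha)\ge2$, $\;n=kb$, and $k$ is sufficiently large.*

*Proof sketch.* Appendix A.6 exhibits a better factorization in each case. ∎

**Discussion.** In the range of Theorem 1, the optimal error is exactly proportional to $\sqrt k$. For $\beta=0$, the optimal matrix changes between $k=1$ and $k=2$ and then stays fixed throughout that range. Condition (ii) asks for two spare participations and a slack per participation that is independent of $b$ and $n$. By (c), the slack cannot be dropped. By (b), the threshold $b\gtrsim\frac1{1-\alpha}\log\frac2{1-\alpha}$ for $\beta=0$ is tight up to logarithmic factors. In particular, the conclusion conjectured by Kalinin et al. [2025] holds on the whole range of Theorem 1, although it does not extend to $k=n/b$.

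### 3.3 Approximation Quality of BSR

When $\phi<1$, we can read $|F_j|$ as the probability of waiting $j$ steps until the next participation. We put the remaining probability on a wait of $b$ steps. The resulting process is $b$-separated and has mean waiting time
$$\mu=b+\sum_j(j-b)|F_j|\le(1+\phi)b .$$

**Theorem 4 (BSR against all factorizations).** *Assume $\phi<1$ and put $\chi=\sqrt{1-\phi^2}$. In the long-run limit with $\limsup k\mu/n<1$,*
$$\limsup\frac{\mathcal E_{\rm BSR}}{\mathcal E^*}\le\frac{1+\chi}{2\sqrt\chi}.\tag{2}$$
*For $\beta=0$, we have $\phi<1$ and $\mu\le4b/\pi$ for every $\alpha<1$ and every $b$.*

*Proof sketch.* The process above gives a lower bound that is a weighted mean of $\sqrt{1-|F|^2}$. The error of BSR is the corresponding root mean square. See Appendix A.7. ∎

Kalinin and Lampert exclude $\beta=\alpha$ as a degenerate case. It turns out to be the one case in which truncating the square root is optimal.

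**Theorem 5.** *Let $\beta=\alpha$ and $d\ge2$. For every $b$, in the long-run limit with any $k\le n/b$,*
$$\lim\frac{\mathcal E^*}{\sqrt k}=\lim\frac{\mathcal E_{\rm BSR}}{\sqrt k}=\frac1{1-\alpha^2}\sqrt{\frac{1+\alpha^{2b}}{1-\alpha^{2b}}}.$$
*If instead $\beta<\alpha$ and $b\ge2$, then $\liminf\mathcal E_{\rm BSR}/\mathcal E^*>1$.*

*Proof sketch.* For $\beta=\alpha$ the residual is a polynomial in $z^b$. A periodic participation pattern with rotating gradients is then worst-case. See Appendix A.8. ∎

**Discussion.** For small $\phi$, the right side of (2) is $1+\phi^4/32+O(\phi^6)$, hence $1+O(\alpha^{4b})$. Since $\mathcal E^*\le\mathcal E_{\rm AOF}\le\mathcal E_{\rm BSR}$, this proves the observed closeness of BSR and AOF in the stated regime.

The earlier lower bound does not reach this precision. The proof of Kalinin and Lampert [2024, Theorem 8] gives $\mathcal E^*/\sqrt k\ge\|A\|_*/n$, which tends to $e_1=\sum_jc_j^2$. The proof of their Theorem 6 shows that BSR's left factor has coefficients $c_j$ for $j<b$ and $2c_j$ for $b\le j<2b$. With $T=\sum_{j\ge b}c_j^2\ge\alpha^{2b}/(4b)$, this gives
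$$\lim\mathcal E_{\rm BSR}^2/k\ge(e_1-T)\big(e_1+(3-4\alpha^{2b})T\big).$$
For fixed $\alpha,\beta$ and large $b$, BSR therefore exceeds that lower bound by $\Omega(\alpha^{2b}/b)$. By Theorem 4, all but $O(\alpha^{4b})$ of this excess is unavoidable.

## 4 Numerical Examples

The table evaluates our formulas at $b=100$ for three optimizers considered by Kalinin and Lampert. It refers to the long-run limit with $k\le n/(2b)$, whereas their experiments use $k=n/b$. We ran no training experiments.

| $\alpha$ | $\beta$ | $\phi$ (approx.) | bound (2), rounded up | Theorem 2 applies |
|---|---|---|---|---|
| 0.99 | 0 | 0.29 | 1.0003 | yes |
| 0.99 | 0.9 | 0.32 | 1.0004 | yes |
| 0.999 | 0 | 0.88 | 1.08 | no |

## 5 Conclusion and Discussion

When weight decay makes the optimizer forget on a time scale sufficiently shorter than $b$, one factorization is optimal for a wide range of participation caps. It is the banded factorization already in use, and BSR approximates it very closely.

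Our results have three limitations. They do not cover training without weight decay. Among the optimality statements, only Theorem 5 includes $k=n/b$. Finally, we have not computed the constant $K$, and we do not know whether the logarithm in Theorem 1 can be removed at finite $n$.

## Appendix A: Complete Proofs

### A.1 Useful Lemmas

Write $M=A^\top A$. Call a matrix *realizable* if it equals $\mathbb E[uu^\top]$ for a random admissible vector $u\in\{-1,0,1\}^n$. The first lemma is an instance of the Lagrangian duality of Denisov et al. [2022] and Choquette-Choo et al. [2023b].

**Lemma 2.** *Let $S\succ0$ be $b$-banded with unit diagonal. Let $W\succ0$ satisfy $SWS=M$ and $W_{ij}=0$ for $0<|i-j|<b$. Then $S$ is the AOF matrix. If $kW/\operatorname{tr}W$ is realizable, then the conclusions of Theorem 1 hold.*

*Proof.* The zero patterns give $\operatorname{tr}W=\operatorname{tr}(SW)=\operatorname{tr}(MS^{-1})$. For every $X\succ0$, expanding the square gives
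$$\operatorname{tr}(MX^{-1})+\operatorname{tr}(XW)-2\operatorname{tr}W=\|W^{1/2}(X-S)X^{-1/2}\|_F^2 .$$
So $S$ is the unique minimizer of $\operatorname{tr}(MX^{-1})$ subject to $\operatorname{tr}(XW)\le\operatorname{tr}W$. Every feasible matrix in Definition 2 satisfies this constraint.

Now let $A=BC$, scaled so that $\operatorname{sens}_{k,b}(C)^2=k$, and put $X=C^\top C\succ0$. Realizability gives
$$\operatorname{tr}(XW)=\frac{\operatorname{tr}W}{k}\,\mathbb E\|Cu\|^2\le\operatorname{tr}W .$$
Since $\|B\|_F^2\ge\|AC^+\|_F^2=\operatorname{tr}(MX^{-1})$, both conclusions follow. ∎

Prescribing the pair correlations of a random point set is a classical problem [Kuna et al., 2007]. We need a signed version with exactly $k$ points, at densities close to the maximum.

**Lemma 3.** *Let $k\ge2$, $n\ge(k+2)(b+1)$ and $0<\lambda<1$. Let $Y$ be symmetric with trace $k$ and $Y_{ij}=0$ for $0<|i-j|<b$. Suppose that any $b$ consecutive diagonal entries sum to at most $1-\lambda$, and that*
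$$Y_{ii}\ge\frac{\lambda k}n,\qquad |Y_{ij}|\le\frac{\lambda k}{16n|i-j|^3}\quad(i\ne j).$$
*Then $Y$ is realizable.*

*Proof.* We mix three kinds of distributions, all supported on $b$-separated sets of size exactly $k$. Signs are uniform and independent, except within *marked pairs*, where we prescribe the expected product of the two signs.

*Lags $b\le\ell\le n/2$.* There is a cyclically $b$-separated $k$-subset of $\mathbb Z_n$ that contains $m_\ell\ge k/(4\ell)$ disjoint ordered pairs $(x,x+\ell)$:

- If $k\ge2\ell$, let $m_\ell=\lfloor k/(2\ell)\rfloor$. Give gaps number $1,3,\dots,2m_\ell-1$ length $\ell$ and the other gaps length $b$. The total is at most $kb+k/2\le n$, and gap number $k$ absorbs the rest.
- If $k<2\ell$, let $m_\ell=1$ and start from $\{0,\ell\}$. The two arcs accommodate $\lfloor\ell/b\rfloor+\lfloor(n-\ell)/b\rfloor\ge k$ points in total.

Mark these pairs, rotate the set uniformly, and give this distribution weight $\lambda/(4\ell^2)$. Each step is selected with probability $k/n$. Each pair $(i,i+\ell)$ in $\{1,\dots,n\}$ is marked with total weight
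$$\frac{\lambda}{4\ell^2}\cdot\frac{m_\ell}n\ge\frac{\lambda k}{16n\ell^3}\ge|Y_{i,i+\ell}| .$$
We can therefore choose its expected sign product so that it contributes exactly $Y_{i,i+\ell}$. Marked pairs that wrap around receive independent signs. The weights over all $\ell$ sum to at most $\lambda/2$.

*Pairs with $j-i>n/2$.* Take the multiples of $b$ in $\{1,\dots,n\}$, delete the at most four that lie at distance less than $b$ from $i$ or $j$, and insert $i,j$. At least $k$ points remain. Keep $k$ of them, including $i$ and $j$. Mark this pair with sign product $\operatorname{sgn}Y_{ij}$ and use weight $|Y_{ij}|$. These weights sum to at most $n^2\cdot\lambda k/(2n^4)\le\lambda k/(2n)$.

*The diagonal.* All off-diagonal entries are now correct. We have used weight $\lambda'\le\lambda$ and produced diagonal entries $y_i\le\lambda k/n$ with sum $\lambda'k$. The numbers $p_i=(Y_{ii}-y_i)/(1-\lambda')$ are nonnegative and sum to $k$, and any $b$ consecutive ones sum to at most $1$.

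With the remaining weight we use systematic sampling [Madow, 1949]. Draw $\xi$ uniformly from $[0,1)$ and select $i$ if $[\sum_{j<i}p_j,\sum_{j\le i}p_j)$ meets $\xi+\mathbb Z$. This selects a $b$-separated $k$-set with marginals $p_i$. ∎

The next lemma is the estimate of Combes and Thomas [1973]. Distances in $\mathbb Z^2$ are $\ell_1$ distances.

**Lemma 4.** *Let $H$ be a symmetric matrix indexed by a finite subset of $\mathbb Z^2$. Suppose that $\Lambda\ge2$, $H\succeq I/\Lambda$ and $|H_{xy}|\le\Lambda e^{-|x-y|/\Lambda}$. Then $|(H^{-1})_{xy}|\le2\Lambda e^{-\theta|x-y|}$ with $1/\theta=\Lambda^{O(1)}$.*

*Proof.* Fix $y$ and let $E=\operatorname{diag}(e^{\theta|x-y|})_x$. For $\theta\le1/(2\Lambda)$, the absolute row and column sums of $EHE^{-1}-H$ are at most
$$\sum_{x\in\mathbb Z^2}\Lambda e^{-|x|/\Lambda}(e^{\theta|x|}-1)=O(\theta\Lambda^4).$$
Choose $\theta$ to make this at most $1/(2\Lambda)$. Then $\|EH^{-1}E^{-1}\|\le2\Lambda$, and the $(x,y)$ entry gives the claim. ∎

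### A.2 Proof of Theorem 1

All exponents in $L^{O(1)}$ are absolute and independent of $K$. Scale $A$ so that $Q=M^{-1}=A^{-1}A^{-\top}$ satisfies $I\preceq Q\preceq\kappa^2I$. Note that $Q_{ij}=0$ for $|i-j|>q$. For $W\succ0$ define
$$\Sigma(W)=\frac2\pi\int_0^\infty(Q+t^2W)^{-1}dt=W^{-1/2}\big(W^{-1/2}QW^{-1/2}\big)^{-1/2}W^{-1/2}.$$
This is the unique positive definite solution $X$ of $XWX=M$.

**Step 1: single participation.** Minimize $\operatorname{tr}(MX^{-1})$ over positive definite $X$ with unit diagonal. The minimum is attained, since this set is bounded and the objective diverges at its boundary. At the minimum, $V=X^{-1}MX^{-1}$ is diagonal. Thus $\Sigma(V)$ has unit diagonal.

The integral formula gives $\kappa^{-1}V^{-1/2}\preceq\Sigma(V)\preceq V^{-1/2}$, so the entries of $V$ satisfy $\kappa^{-2}\le v_i\le1$.

**Step 2: decay estimates.** We use the bound of Demko et al. [1984]. If $H$ is symmetric, has spectrum in $[a,\kappa^2a]$ with $a>0$, and vanishes for $|i-j|>q$, then $|(H^{-1})_{ij}|\le\frac2a\big(\frac{\kappa-1}{\kappa+1}\big)^{|i-j|/q}$. For $R_t=(Q+t^2V)^{-1}$ we may take $a=1+t^2/\kappa^2$ and obtain
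$$|(R_t)_{ij}|\le\frac{2\kappa^2}{\kappa^2+t^2}e^{-2|i-j|/L},\qquad |\Sigma(V)_{ij}|\le2\kappa e^{-2|i-j|/L}.\tag{3}$$

The derivative of $\Sigma$ at $V$ is $-\mathcal H$, where $\mathcal H(N)=\frac2\pi\int_0^\infty t^2R_tNR_t\,dt$. View $\mathcal H$ as a symmetric matrix indexed by $\{1,\dots,n\}^2$. From $R_t\succeq I/(\kappa^2+t^2)$ and (3),
$$\mathcal H\succeq\frac{I}{2\kappa},\qquad|\mathcal H_{xy}|\le L^{O(1)}e^{-2|x-y|/L}.\tag{4}$$
Estimates (3) and (4) hold for every diagonal $V$ with entries in $[\kappa^{-2},1]$. Also, (4) passes to principal submatrices and to averages.

**Step 3: the multipliers of AOF.** We use the norm $\|N\|_\circ=\max_{i,j}(1+|i-j|)^3|N_{ij}|$ of Jaffard [1990]. Up to absolute constants, it is submultiplicative and dominates the operator norm. By (3), $\|R_t\|_\circ\le L^{O(1)}/(1+t^2)$. If $\|N\|_\circ$ is below a suitable inverse power of $L$, the Neumann series gives
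$$\Sigma(V+N)=\Sigma(V)-\mathcal H(N)+\mathcal R(N),\qquad\mathcal R(N)=\frac2\pi\int_0^\infty\sum_{m\ge2}(-t^2R_tN)^mR_t\,dt,$$
with $\|\mathcal R(N)\|_\circ\le L^{O(1)}\|N\|_\circ^2$.

Let $\Omega=\{(i,j):i=j\text{ or }|i-j|\ge b\}$. Write $[\cdot]_\Omega$ for restriction to these entries and $\mathcal H_\Omega$ for the corresponding principal submatrix of $\mathcal H$. For $x=(i,j)$ and $y=(i',j')$ we have
$$1+|i-j|\le(1+|i'-j'|)(1+|x-y|).$$
Hence Lemma 4 shows that $\mathcal H_\Omega^{-1}$ has norm $L^{O(1)}$ with respect to $\|\cdot\|_\circ$. It also commutes with transposition.

The matrix $E_0=[\Sigma(V)]_\Omega-I$ is supported on $|i-j|\ge b$, so (3) gives $\|E_0\|_\circ\le L^{O(1)}e^{-b/L}$. Put $\varepsilon=e^{-b/(2L)}\le L^{-K/2}$. Consider the continuous map
$$N\mapsto\mathcal H_\Omega^{-1}\big(E_0+[\mathcal R(N)]_\Omega\big)$$
on the ball of symmetric matrices supported on $\Omega$ with $\|N\|_\circ\le\varepsilon$. Its values have norm at most $L^{O(1)}\varepsilon^2$, which is at most $\varepsilon$ for large $K$. By Brouwer's theorem it has a fixed point $N$.

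Then $W=V+N$ is positive definite and $[\Sigma(W)]_\Omega=I$. So $W$ and $S=\Sigma(W)$ satisfy the first hypotheses of Lemma 2. For large $K$ we also have $b\ge\max\{128,\kappa\}$ and $\varepsilon\le b^{-5}$.

**Step 4: sums over windows.** We claim that, for every set $\mathcal I$ of $b$ consecutive steps,
$$\frac{k\sum_{i\in\mathcal I}v_i}{\sum_iv_i}\le1-\frac1{b+2}.\tag{5}$$
In case (i), the left side is at most $\kappa^2kb/n\le1/2$.

In case (ii), let $U=J^\top$ be the upper shift and $V'=\operatorname{diag}(v_2,\dots,v_n,v_n)$, so that $V'U=UV$. Let $R_t'=(Q+t^2V')^{-1}$. Then
$$UR_t-R_t'U=R_t'(QU-UQ)R_t .$$
If $a_0,\dots,a_q$ generate the Toeplitz matrix $A^{-1}$, and $a_i=0$ for $i>q$, then $Q_{i+1,j+1}=Q_{ij}+a_ia_j$. So $QU-UQ$ vanishes outside rows $1,\dots,q$ and $n$, and its norm is at most $2\kappa^2$. Take the $(i,i+1)$ entry of the displayed identity, apply (3), and integrate. With $\delta_i=\min\{i,n-i\}$, this gives
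$$|1-\Sigma(V')_{ii}|\le L^{O(1)}e^{-2\delta_i/L}.$$
For $i=n$, this bound follows directly from (3).

Next, $\mathbf 1-\operatorname{diag}\Sigma(V')=\bar H(v'-v)$. Here $\bar H$ is the average of $\mathcal H$ along the segment from $V$ to $V'$, restricted to the indices $(i,i)$. Apply Lemma 4 to $\bar H$ and use $\delta_i\le\delta_j+|i-j|$. With $\bar v=v_{\lceil n/2\rceil}$, we obtain
$$\sum_i|v_i-\bar v|\le\sum_{i<n}\delta_i|v_{i+1}-v_i|\le\Delta\bar v\qquad\text{for some }1\le\Delta\le L^{O(1)}.$$
Choose $K$ with $L^K\ge2\Delta$. The left side of (5) is then at most
$$\frac{k(b+\Delta)}{n-\Delta}\le\frac{b+\Delta}{b+2\Delta}\le1-\frac1{b+2}.$$

**Step 5: conclusion.** Put $Y=kW/\operatorname{tr}W$ and $\lambda=1/(4b^2)$. We have $|W_{ii}/v_i-1|\le\kappa^2\varepsilon\le b^{-3}$. By (5), any $b$ consecutive diagonal entries of $Y$ sum to at most
$$\Big(1-\frac1{b+2}\Big)\frac{1+b^{-3}}{1-b^{-3}}\le1-\lambda.$$
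Since $n/(2\kappa^2)\le\operatorname{tr}W\le2n$, we also have, for $i\neq j$,
$$Y_{ii}\ge\frac k{4\kappa^2n}\ge\frac{\lambda k}n,\qquad|Y_{ij}|\le\frac{2k}{b^3n|i-j|^3}\le\frac{\lambda k}{16n|i-j|^3}.$$
Both (i) and (ii) imply $n\ge(k+2)(b+1)$. So $Y$ is realizable by Lemma 3, and Lemma 2 finishes the proof. ∎

### A.3 Proof of Lemma 1

Summing a geometric series under the integral verifies that
$$c_j=\frac1\pi\int_0^\pi(\alpha\cos^2t+\beta\sin^2t)^j\,dt .$$
Moment sequences are log-convex, so $c_{j+1}/c_j\ge c_1$. Consequently
$$\sqrt{\alpha\beta}\le\frac{\alpha+\beta}2\le\frac{c_{j+1}}{c_j}\le\alpha .\tag{6}$$
The identity $Dc'+\frac12D'c=0$ reads $(j+1)c_{j+1}-(\alpha+\beta)(j+\frac12)c_j+\alpha\beta jc_{j-1}=0$. Truncating at $m\ge1$ affects only the equations with $j=m-1$ and $j=m$, which gives
$$Ds_m'+\tfrac12D's_m=-mz^{m-1}(c_m-\alpha\beta c_{m-1}z).\tag{7}$$
For $m,l\ge1$, the polynomial $F^{m,l}=1-Ds_ms_l$ vanishes at $0$ and has derivative
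$$mz^{m-1}(c_m-\alpha\beta c_{m-1}z)s_l+lz^{l-1}(c_l-\alpha\beta c_{l-1}z)s_m .$$
So $F^{m,l}$ is divisible by $z^{\min\{m,l\}}$. By (6), $c_mc_i\ge\alpha\beta c_{m-1}c_{i-1}$. Hence all its coefficients are nonnegative, except possibly that of $z^{m+l}$, which is $-\alpha\beta c_{m-1}c_{l-1}$. Therefore
$$\|F^{m,l}\|_1=F^{m,l}(1)+2\alpha\beta c_{m-1}c_{l-1}\le1+2\beta c_{m-1}.\tag{8}$$
The case $m=l=b$ gives the formula for $\phi$. Finally, (6) gives $s_b(1)\ge(1-\alpha^b)c(1)$ and $c_{b-1}\le\alpha^{b-1}$. Thus $\phi\le1-(1-\alpha^b)^2+2\alpha^{2b}$. ∎

### A.4 Useful Lemmas for Long Training Runs

Below, $\int$ denotes the mean over the unit circle. Let $s$ be a real polynomial of degree less than $b$ with no zeros in the closed unit disk, and put
$$e(s)^2=\int|s|^2\cdot\int|Ds|^{-2}.$$
The factor $C$ generated by $s$ has squared sensitivity $k\int|s|^2$, and $B$ is generated by $1/(Ds)$. By Parseval's identity, $\mathcal E(B,C)/\sqrt k$ is at most $e(s)$ and tends to $e(s)$.

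Scale $s$ so that $\int|s|^2=1$. Raising the diagonal of $C^\top C$ to $1$ gives a feasible matrix in Definition 2 and does not increase the objective. Hence
$$\mathcal E^*\le\mathcal E_{\rm AOF}\le\mathcal E(B,C)\le\sqrt k\,e(s).\tag{9}$$

**Lemma 5.** *For each $(n,k)$, let $u\in\mathbb R^{n\times d}$ be random, with all cyclic shifts of $u$ admissible. Suppose that $\frac1k\mathbb E\|\sum_ju_jz^j\|^2\to w(z)$ uniformly on the unit circle in the long-run limit. Then $\liminf\mathcal E^*/\sqrt k\ge\int\sqrt w/|D|$.*

*Proof.* Shift $u$ uniformly at random. Then $\Gamma=\mathbb E[uu^\top]$ is circulant, with eigenvalues $\frac kn(w(z)+o(1))$ at the $n$-th roots of unity. Since $\|C\Gamma^{1/2}\|_F\le\operatorname{sens}_{k,b}(C)$, every factorization satisfies
$$\sqrt n\,\mathcal E(B,C)\ge\|B\|_F\|C\Gamma^{1/2}\|_F\ge\|A\Gamma^{1/2}\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $\tilde A$ be the circulant matrix with symbol $1/D$. The inverses of $A$ and $\tilde A$ differ only in their first two rows. So $A-\tilde A$ has rank at most two, and its norm is at most $2/D(1)$. It follows that
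$$\frac{\mathcal E^*}{\sqrt k}\ge\frac1n\sum_{z^n=1}\frac{\sqrt{w(z)+o(1)}}{|D(z)|}-O(1/n).$$
The Riemann sums converge to the stated integral. ∎

**Lemma 6.** *Let $f=\sum_{j\ge b}f_jz^j$ have real coefficients, radius of convergence greater than $1$, and $\|f\|_1<1$. Put*
$$\mu_f=b+\sum_j(j-b)|f_j|,\qquad w_f=\frac{1-|f|^2}{|1-f|^2}.$$
*Then $\int|s|^2w_f=\int|s|^2$ for every polynomial $s$ of degree less than $b$. In the long-run limit with $\limsup k\mu_f/n<1$,*
$$\liminf\mathcal E^*/\sqrt k\ge\int\sqrt{w_f}\,/\,|D| .$$

*Proof.* We have $w_f=1+2\operatorname{Re}\sum_{m\ge1}f^m$. So $w_f$ has mean one and no frequencies $0<|j|<b$, which proves the first claim.

Draw independent pairs $(\xi_i,\sigma_i)$. Each equals $(j,\operatorname{sgn}f_j)$ with probability $|f_j|$. With the remaining probability, $\xi_i=b$ and $\sigma_i$ is a uniform sign. Then $\mathbb E\xi_i=\mu_f$ and $\mathbb E[\sigma_iz^{\xi_i}]=f(z)$.

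For $0\le m<k$, put the sign $\sigma_1\cdots\sigma_m$ at position $1+\xi_1+\dots+\xi_m$. The resulting sequence $u$ satisfies
$$\frac1k\mathbb E\Big|\sum_ju_jz^j\Big|^2=1+2\operatorname{Re}\sum_{m=1}^{k-1}\Big(1-\frac mk\Big)f(z)^m\to w_f(z)$$
uniformly. Replace $u$ by zero if $\xi_1+\dots+\xi_{k-1}>n-b$. The gaps have exponential tails, so this event has probability $e^{-\Omega(k)}$. The replacement changes the left side by at most $ke^{-\Omega(k)}$. All cyclic shifts are now admissible, and Lemma 5 applies. ∎

### A.5 Proof of Theorem 2

If $b(1-\alpha)\ge2$, then $\alpha^b\le e^{-2}$. By (1) and (6), $\phi+\frac25\beta c_{b-1}\le2.4e^{-2}+e^{-4}<0.35$.

We look for $s$ and $f$ such that $w_f$ is proportional to $|Ds^2|^{-2}$. The parametrization below is modeled on Schur functions and Wall polynomials [Simon, 2005].

Let $y=\sum_{j=1}^by_jz^j$ be real with $\|y\|_1\le0.19$. Put $P=1+y$ and $h=\sqrt P=\sum_ih_iz^i$. The binomial series gives $\|h-1\|_1\le1-\sqrt{0.81}=0.1$. Let $s=\sum_{i<b}h_iz^is_{b-i}$ be the truncation of $ch$ below degree $b$. With the convention $F^{m,l}=1$ for $\min\{m,l\}\le0$,
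$$P-Ds^2=\sum_{i,j\ge0}h_ih_jz^{i+j}F^{b-i,b-j}.$$
Each term on the right is divisible by $z^b$, and the left side has degree at most $2b$. So $P-Ds^2=z^bR$ for a polynomial $R$ of degree at most $b$. By (8),
$$\|R\|_1\le\phi+0.2\,(1+2\beta c_{b-1})+0.01\cdot3\le0.58 .$$

Map $y$ to the positive-frequency part of $|R|^2-|y|^2$ on the unit circle. This map is continuous. Its values have degree at most $b$ and norm at most $(0.58^2+0.19^2)/2<0.19$. By Brouwer's theorem it has a fixed point. There,
$$|P|^2-|R|^2=1+y+\bar y+|y|^2-|R|^2$$
equals a constant $\tau$ on the circle. On the closed disk, $|P|\ge0.81>|R|$. Hence $\tau>0$, and $s$ has no zeros in the closed disk.

Put $f=z^bR/P$. It is analytic beyond the unit disk, $\|f\|_1\le0.58/0.81<1$, and
$$\mu_f-b=\|(R/P)'\|_1\le b\Big(\frac{0.58}{0.81}+\frac{0.58\cdot0.19}{0.81^2}\Big)<0.9\,b .$$
So Lemma 6 applies for $k\le n/(2b)$. Since $1-f=Ds^2/P$, we have $w_f=\tau|Ds^2|^{-2}$. Therefore
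$$\int|s|^2=\int|s|^2w_f=\tau\int|Ds|^{-2},\qquad e(s)=\sqrt\tau\int|Ds|^{-2}=\int\frac{\sqrt{w_f}}{|D|}.\tag{10}$$
The lower bound of Lemma 6 thus matches the upper bound (9). ∎

### A.6 Proof of Theorem 3

For $\beta=0$ we have $c_j=\alpha^jr_j$, where $r_j=4^{-j}\binom{2j}j$ and $r_j\le1/\sqrt{\pi j}$ for $j\ge1$.

**(a)** For $k=1$ the separation is irrelevant and $V/\operatorname{tr}V$ is realizable. By Lemma 2, applied with separation $n$, every optimal $C^\top C$ is a multiple of $\Sigma(V)$. Each $Q+t^2V$ is positive definite and tridiagonal with negative entries next to the diagonal. Its inverse is therefore entrywise positive, and so is $\Sigma(V)$. Thus $\Sigma(V)$ is not $b$-banded.

**(b)** The AOF matrix has $\|S\|\le2b$, so
$$\mathcal E_{\rm AOF}^2\ge\frac{k\|A\|_F^2}{2bn}\to\frac k{2b(1-\alpha^2)}.$$
By the triangle inequality, the full square root has error at most $k\sum_jc_j^2\le k\big(1+\frac1\pi\log\frac1{1-\alpha^2}\big)$. By hypothesis, this is smaller than $\mathcal E_{\rm AOF}$ for large $n$.

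**(c)** Take $s$ from Appendix A.5, scaled so that $\int|s|^2=1$. The quantity $\mathcal E_{\rm AOF}/\sqrt k$ does not depend on $k$, so it tends to $e(s)$ here as well.

We claim that $|Ds^2|^{-2}$ has a nonzero Fourier coefficient at some $j>0$ not divisible by $b$. Otherwise $|Ds^2|$ would be invariant on the circle under rotation by $2\pi/b$. So would the polynomial $Ds^2$, because it has no zeros in the closed disk. But its zeros of odd multiplicity form a nonempty set of positive reals, and $b\ge2$. This proves the claim. Necessarily $j>b$.

For small $|\epsilon|\le1/(2jb)$, let $X=C^\top C$ be the symmetric Toeplitz matrix with positive symbol $x_\epsilon=|s|^2+\epsilon(z^j+z^{-j})$. A $b$-separated set of size $m$ has at most $b(k-m+1)$ gaps longer than $b$. Every pair at distance $j$ encloses such a gap, and each gap is enclosed by at most $j$ such pairs. Hence
$$\operatorname{sens}_{k,b}(C)^2\le\max_{m\le k}\big(m+2|\epsilon|jb(k-m+1)\big)\le k+1 .$$

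The inverse of a compression of a positive definite operator is at most the compression of its inverse. So $X^{-1}$ is at most the Toeplitz matrix with symbol $1/x_\epsilon$, and
$$\limsup\frac1n\operatorname{tr}(AX^{-1}A^\top)\le\int\frac1{|D|^2x_\epsilon}.$$
At $\epsilon=0$ the right side equals $e(s)^2$, and its derivative is nonzero by the choice of $j$. A small $\epsilon$ of the right sign therefore beats AOF for large $k$. ∎

### A.7 Proof of Theorem 4

Since $Ds_b^2=1-F$ and $\phi<1$, the polynomial $s_b$ has no zeros in the closed disk. Put $\nu=|Ds_b|^{-2}$ and $g=\sqrt{1-|F|^2}\in[\chi,1]$. Lemma 6 with $f=F$ gives
$$e(s_b)^2=\int g^2\nu\cdot\int\nu,\qquad\liminf\frac{\mathcal E^*}{\sqrt k}\ge\int g\nu .$$
As in Kantorovich's inequality, $(1-g)(g-\chi)\ge0$ implies
$$(1+\chi)\int g\nu\ge\int g^2\nu+\chi\int\nu\ge2\sqrt\chi\;e(s_b).$$
Together with (9), this proves (2).

For $\beta=0$, formula (1) shows $\phi<1$. Moreover $F(z)=\tilde F(\alpha z)$, where $\tilde F=1-(1-z)(\sum_{j<b}r_jz^j)^2$ has nonnegative coefficients that sum to one. Therefore
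$$\mu\le\tilde F'(1)=\Big(\sum_{j<b}r_j\Big)^2=(2br_b)^2\le\frac{4b}\pi.\qquad∎$$

### A.8 Proof of Theorem 5

**Case $\beta=\alpha$.** Here $s_b=(1-\alpha^bz^b)/(1-\alpha z)$ and $Ds_b^2=(1-\alpha^bz^b)^2$. Let $w=\tau|1-\alpha^bz^b|^{-4}$, with $\tau$ chosen so that $\int w=1$. This function has no frequencies $0<|j|<b$. The computation (10) therefore gives $e(s_b)=\int\sqrt w/|D|$.

Draw an angle $\psi$ with density proportional to $|1-\alpha^be^{i\psi}|^{-4}$. For $0\le m<k$, put the vector $(\cos m\psi,\sin m\psi,0,\dots,0)$ in row $1+mb$ of $u$. Since $kb\le n$, all cyclic shifts are admissible. The function $\frac1k\mathbb E\|\sum_ju_jz^j\|^2$ is a Fejér mean of $w$ in the variable $z^b$, so it converges uniformly to $w$. By Lemma 5 and (9), both limits in the theorem equal $e(s_b)$.

The $j$-th coefficient of $1/(Ds_b)$ is $\alpha^j(1+\lfloor j/b\rfloor)$. Hence
$$e(s_b)^2=\Big(\frac{1-\alpha^{2b}}{1-\alpha^2}\Big)^2\sum_{m\ge0}(m+1)^2\alpha^{2bm}=\frac1{(1-\alpha^2)^2}\cdot\frac{1+\alpha^{2b}}{1-\alpha^{2b}}.$$

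**Case $\beta<\alpha$ and $b\ge2$.** Put $G=1-s_b/c$. By (7),
$$G'=bz^{b-1}(c_b-\alpha\beta c_{b-1}z)\,c(z).$$
The first inequality in (6) is now strict. So the coefficients of $G$ vanish below degree $b$ and are positive from degree $b$ on. Also $G(1)<1$, so $s_b$ has no zeros in the closed disk. It follows that
$$|Ds_b^2|^{-2}=\Big|\sum_{m\ge0}(m+1)G^m\Big|^2$$
has a positive first Fourier coefficient.

For small $\epsilon>0$, the Fejér–Riesz theorem gives $|s_b|^2+\epsilon(z+z^{-1})=|\tilde s|^2$ on the circle. Here $\tilde s$ is a real polynomial of degree less than $b$ with no zeros in the closed disk. This perturbation preserves $\int|s_b|^2$ and decreases $\int|Ds_b|^{-2}$ to first order. Thus $e(\tilde s)<e(s_b)$, and (9) proves the claim. ∎
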